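# A SHARP POOL-SIZE THRESHOLD FOR INFORMATION-GREEDY MECHANISM OPTIMIZATION UNDER SMALL MISSPECIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A designer who does not know how bidders behave can list candidate models, run the experiments with the largest expected information gain, and optimize the mechanism under the posterior. A recent paper proposes two such strategies, BUFS and MUFS, for pools that may omit the true model. We determine how far their robustness extends. We assume finitely many designs and outcomes, bounded likelihood ratios, uniform priors, and information gain maximized up to a constant factor. Suppose some hypothesis, meaning a model with fixed parameters, is within ε of the truth at every design. With at most three hypotheses, both strategies have expected revenue gap O(ε + √(log T / T)) after T experiments. With four, both can converge almost surely to a reserve price with a constant gap, however small ε is. We also construct a fixed pool of two parametric models on which BUFS almost surely loses more than half of the optimal revenue in the long run. This holds for an open set of true behaviors that comes arbitrarily close to the pool.

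## 1 INTRODUCTION

The best reserve price in an auction depends on how bidders respond to it, and learning those responses requires experiments. Anonymous (2027) selects the experiments using a pool of behavioral models generated by a language model. The *Behavioral Uncertainty-First Strategy* (**BUFS**) maximizes information about the model and its parameters. The *Mechanism Uncertainty-First Strategy* (**MUFS**) maximizes information about the optimal mechanism parameter.

A central claim of that work is that the pool need only approximate the true behavior. The support for this claim is empirical, and the effect of pool quality is left as an open direction. The natural guarantee would say that an accurate candidate and a large budget together yield nearly optimal revenue. We find the exact pool size at which this guarantee fails.

Under the assumptions of Section 3, we prove three results.

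**(i) A Guarantee for Three Hypotheses.** If one of at most three hypotheses has error ε, both strategies have long-run expected gap O(ε). This order is optimal.

**(ii) Almost-Sure Failure with Four Hypotheses.** For arbitrarily small ε, both strategies can settle on a bad reserve price with probability one. With constant probability, this happens within a budget polynomial in 1/ε. Deleting any one hypothesis from the example restores the guarantee, so even adding an accurate hypothesis can cause the failure.

**(iii) Failure on a Fixed Parametric Pool.** With continuous parameters, BUFS can fail almost surely on a pool of two models that does not depend on ε. Random experiments find the exact optimum on the same instances.

## 2 RELATED WORK

**Sequential Experimental Design** Information-based design goes back to Lindley (1956). The BUFS criterion is the total entropy criterion of Borth (1975), and the MUFS criterion is a form of entropy search (Hennig and Schuler, 2012). Proposition 1 of Anonymous (2027) gives conditions under which a grid preserves the MUFS ranking of experiments. Our lower bounds hold even when the ranking is exact, so a better approximation of the criterion cannot remove them.

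**Design under Misspecification** Kulick et al. (2014) illustrate how misleading early observations can trap entropy minimization, and Rainforth et al. (2024) discuss adaptive designs that become stuck. Sloman et al. (2022) find that active learning bias grows with the degree of misspecification. Tang et al. (2025) bound generalization error using a density ratio between test and training designs. Kerrigan et al. (2026) optimize policies against a set of adversarial models. We show that the loss of greedy design need not vanish with the misspecification, and that failure can be certain rather than a matter of early bad luck.

**Misspecified Bayesian Learning** The closest earlier result is due to Frick et al. (2023). They show that vanishingly small misspecification can cause extreme failures when learning is slow, as in costly information acquisition and social learning. We borrow their use of powers of likelihood ratios as supermartingales. Our designer pays nothing for precision, seeks only information, and always has an experiment that separates the accurate models from the bad ones by a constant. Dai et al. (2026) classify the dynamics of misspecified Thompson sampling with two models and give sufficient conditions for ergodicity or transience with more. We know of no earlier sharp pool-size threshold for information-maximizing design.

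## 3 PROBLEM FORMULATION

**Agent Behavior Model** A finite set $\mathcal Z$ serves as both the experiment space and the mechanism parameter space. Each $z\in\mathcal Z$ has a finite outcome set and a revenue $R(z,y)\in[0,1]$. A *hypothesis* $p$ is a model with a fixed parameter value. It specifies positive probabilities $p(y\mid z)$ and the objective
$$f(z,p)=\sum_y R(z,y)\,p(y\mid z).$$
The true behavior is $p_*$. Except in Theorem 3, the pool is $\{p_0,\dots,p_{K-1}\}$ with the uniform prior.

An instance is *$\Lambda$-regular* if $p(y\mid z)\le\Lambda q(y\mid z)$ whenever each of $p,q$ is a hypothesis or the truth. Define
$$\|v\|_z^2=\sum_y\frac{v(y\mid z)^2}{p_*(y\mid z)},\qquad \|v\|=\max_z\|v\|_z .$$
A hypothesis is *$\varepsilon$-accurate* if $\|p-p_*\|\le\varepsilon$. Equivalently, its $\chi^2$-divergence from the truth is at most $\varepsilon^2$ at every design.

**Sequential Experiments** In each round the designer chooses $z$, observes $y\sim p_*(\cdot\mid z)$, and updates the posterior $w$ by Bayes' rule. The *label* of a hypothesis $p$ is a fixed maximizer of $f(\cdot,p)$. BUFS scores an experiment by the posterior mutual information between its outcome and the hypothesis. MUFS uses the label in place of the hypothesis.

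For $\alpha\in(0,1]$, a possibly randomized strategy is *$\alpha$-greedy* if its chosen score is always at least $\alpha$ times the largest score. Taking $\alpha=1$ gives the exact criteria with arbitrary tie-breaking.

**Experimental Design Problem** After $T$ rounds, the designer returns a maximizer $\hat z_T$ of the posterior mean of $f$. Its gap is
$$G(\hat z_T)=\max_z f(z,p_*)-f(\hat z_T,p_*).$$
All probabilities and expectations below are under the true behavior.

## 4 THE LIMITS OF ROBUSTNESS

### 4.1 A GUARANTEE FOR THREE HYPOTHESES

Small pools are robust, with no dependence on the number of designs or on the distances between hypotheses (see Appendix A.2 for the proof).

**Theorem 1.** *Consider a $\Lambda$-regular instance with at most three hypotheses, one of which is $\varepsilon$-accurate. For every $T\ge2$, every $\alpha$-greedy BUFS or MUFS satisfies*
$$\mathbb E\,G(\hat z_T)\le C\Big(\varepsilon+\sqrt{\tfrac{\log T}{T}}\Big),$$
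*where $C$ depends only on $\Lambda$ and $\alpha$.*

### 4.2 FAILURE WITH FOUR HYPOTHESES

One more hypothesis destroys the guarantee under the same assumptions (see Section 5.1 for the instance and Appendix A.3 for the proof).

**Theorem 2.** *Fix $\Lambda>1$, $\rho\in(1/\Lambda,1)$ and $\alpha\in(0,1]$. There are $c,C>0$ such that the following holds for all sufficiently small $\varepsilon>0$. Some $\Lambda$-regular first-price auction has four reserve prices and four hypotheses, two of them $\varepsilon$-accurate, on which every $\alpha$-greedy BUFS or MUFS satisfies:*

*(a) Almost surely, for all large $T$, the reserve price $\hat z_T$ earns exactly a fraction $\rho$ of the optimal revenue, and $G(\hat z_T)=(1-\rho)/8$.*

*(b) With probability at least $c$, this holds simultaneously for all $T\ge\varepsilon^{-C}$.*

Fix either criterion. Let $\mathcal G_K(\varepsilon)$ be the supremum of $\limsup_T\mathbb E\,G(\hat z_T)$ over $\alpha$-greedy strategies and $\Lambda$-regular instances with at most $K$ hypotheses, one of them $\varepsilon$-accurate.

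**Corollary 1.** *For fixed $\Lambda>1$ and $\alpha$, as $\varepsilon\to0$,*
$$\mathcal G_K(\varepsilon)=\Theta(\varepsilon)\quad\text{for }K\le3,\qquad \mathcal G_K(\varepsilon)=\Theta(1)\quad\text{for }K\ge4 .$$

### 4.3 FAILURE ON A FIXED PARAMETRIC POOL

The pool in Theorem 2 depends on $\varepsilon$, and the proof uses an exact symmetry. Continuous parameters remove both features (see Section 5.2 and Appendix A.4).

**Theorem 3.** *For each $\alpha\in(0,1]$ there are a first-price auction, a pool of two parametric models with uniform priors, and an $8$-regular smooth family of true behaviors $p_*^\eta$, $\eta\in(-h,h)^4$, such that:*

*(a) The behavior $p_*^0$ belongs to the first model. Under it, BUFS almost surely has zero gap for all large $T$.*

*(b) If $\eta_2\eta_3\ne0$ and $\eta_4>0$, then under every $\alpha$-greedy BUFS the posterior mass of the second model tends to one almost surely. For all large $T$, the price $\hat z_T$ then earns less than half of the optimal revenue.*

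*(c) For every $\eta$, uniformly random experiments almost surely give zero gap for all large $T$.*

### 4.4 RESTORING ROBUSTNESS BY EXPLORATION

Forced exploration is a standard device in active testing (Nitinawarat et al., 2013). We record its effect to show that Theorem 2 is a failure of experiment selection (see Appendix A.5).

**Proposition 1.** *Consider a $\Lambda$-regular instance with $K\ge2$ hypotheses, one of them $\varepsilon$-accurate. In each round, with probability $\zeta>0$, draw a uniform pair $i<j$ and run an experiment maximizing $\chi^2(p_i(\cdot\mid z)\,\|\,p_j(\cdot\mid z))$. Otherwise follow any strategy. Then*
$$\mathbb E\,G(\hat z_T)\le \frac{C_\Lambda K}{\sqrt\zeta}\Big(\varepsilon+\sqrt{\tfrac{\log (KT)}{T}}\Big).$$

## 5 AUCTION CONSTRUCTIONS

### 5.1 RESERVE PRICE OPTIMIZATION WITH FOUR HYPOTHESES

A single bidder bids the reserve price if her value reaches it and abstains otherwise. The seller observes whether there is a sale. Put $\delta=\varepsilon/9$. Each row of Table 1 is decreasing, so it comes from a value distribution.

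*Table 1: Sale probabilities for Theorem 2.*

| | $z_1=1/4$ | $z_2=1/2$ | $z_3=3/4$ | $z_4=1$ | Label |
|---|---|---|---|---|---|
| Truth | $1/2$ | $1/4$ | $1/6$ | $\rho/8$ | |
| $a_+$ | $1/2+\delta$ | $1/4$ | $1/6-3\delta$ | $\rho/8$ | $z_1$ |
| $a_-$ | $1/2-\delta$ | $1/4$ | $1/6-3\delta$ | $\rho/8$ | $z_2$ |
| $b_+$ | $1/2$ | $1/4$ | $1/6+2\delta$ | $1/8+\delta$ | $z_3$ |
| $b_-$ | $1/2$ | $1/4$ | $1/6$ | $1/8+\delta$ | $z_4$ |

The pair $a_\pm$ is accurate, and the pair $b_\pm$ is badly wrong at $z_4$. After a few tests at $z_4$, the designer usually turns to $z_1$ to separate $a_+$ from $a_-$. That question is never settled, because the truth lies midway between them. Meanwhile $b_\pm$ fit slightly better at $z_1$, regain weight, and are tested again.

Eventually a run of sales puts $b_\pm$ in front, and the designer turns to $z_3$ to separate them. There the accurate pair loses weight faster than $b_+$ does, so the designer may never return to $z_4$. The first pair supplies unlimited attempts and the second makes a success permanent.

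### 5.2 RESERVE PRICE OPTIMIZATION WITH TWO PARAMETRIC MODELS

Two bidders independently bid the reserve price or abstain, and both actions are observed. The prices are $z_1=1/8$, $z_2=1/4$ and $z_3=1$. Bidder 2 always abstains at $z_2$ and $z_3$.

*Table 2: Bid probabilities for Theorem 3.*

| | Bidder 1, $z_1$ | Bidder 2, $z_1$ | Bidder 1, $z_2$ | Bidder 1, $z_3$ |
|---|---|---|---|---|
| Model $A$ | $1/2+\theta$ | $1/2$ | $1/4$ | $1/32$ |
| Model $B$ | $1/2+\theta$ | $1/2+\lambda$ | $1/4+\nu$ | $1/8$ |
| Truth | $1/2+\eta_1$ | $1/2+\eta_2$ | $1/4+\eta_3$ | $1/32+\eta_4$ |

Each model has prior mass $1/2$. Its parameters are independent and uniform on $[-h,h]$, where $h\le1/100$ depends only on $\alpha$.

Refining $\theta$ yields information of order $1/t$ in round $t$. The designer therefore stops testing $B$ once its odds fall to about $1/t$. Since $\sum_t1/t$ diverges, this leaves $B$ enough chances to recover.

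## 6 CONCLUSION

Under bounded likelihood ratios, an accurate candidate guarantees a good mechanism for BUFS and MUFS on all pools of at most three hypotheses, and on no larger pool size. With continuous parameters, two models already suffice to defeat BUFS. For finite pools, a constant rate of exploration restores a guarantee. Determining the earliest budget at which failure can occur, as a function of $K$ and $\varepsilon$, remains open.

## A THEORETICAL ANALYSIS

### A.1 Information and Likelihood Ratios

At *time $t$*, the first $t$ outcomes have been seen and the next experiment has been chosen. Write $\mathcal F_t$ for this information and $\mathbb E_t$ for the conditional expectation. We read the outcomes at each design from a separate i.i.d. sequence. At any stopping time, the unread parts are again independent i.i.d. sequences.

We use two classical facts.

- *Ville's inequality.* A nonnegative supermartingale started at $x$ reaches $x'$ with probability at most $x/x'$.
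- *Lévy's zero–one law.* For $E\in\mathcal F_\infty$, we have $\Pr(E\mid\mathcal F_t)\to\mathbf 1_E$ almost surely. Hence $E$ occurs almost surely on the event that $\Pr(E\mid\mathcal F_t)\ge c>0$ infinitely often.

Mixtures of hypotheses obey the same ratio bound $\Lambda$. Let $q_i$ be the posterior predictive law given the hypothesis (for BUFS) or the label (for MUFS). Let $w_i$ be its weight and $\bar q=\sum_iw_iq_i$. Define
$$V(z)=\sum_iw_i\|q_i-\bar q\|_z^2=\sum_{i<j}w_iw_j\|q_i-q_j\|_z^2,$$
with integrals for continuous priors.

**Lemma 1.** *An $\alpha$-greedy choice $e$ satisfies $V(e)\ge\mu^2\max_zV(z)$, where $\mu=\sqrt\alpha/\Lambda^2$.*

*Proof.* The score is $\sum_iw_i\,\mathrm{KL}(q_i\|\bar q)$. On $[1/\Lambda,\Lambda]$, the function $x\log x-x+1$ lies between $(x-1)^2/(2\Lambda)$ and $\Lambda(x-1)^2/2$. Replacing the denominator $\bar q$ by $p_*$ costs another factor $\Lambda$. So the score lies between $V/(2\Lambda^2)$ and $\Lambda^2V/2$. ∎

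**Lemma 2.** *Let $q,q',r$ be mixtures of hypotheses with $\|r-p_*\|_e\le\xi$, and let $y\sim p_*(\cdot\mid e)$. Put $d=\|q-r\|_e$ and $c_0=1/(64\Lambda^4)$. For $0<\beta<1$,*
$$\mathbb E\,(q/r)^\beta\le1+\beta\Lambda\xi d-\frac{\beta(1-\beta)d^2}{2\Lambda^4},\tag{1}$$
$$\mathbb E\,(q/r)^{1/2}\le1+\Lambda^6\xi^2-c_0d^2,\tag{2}$$
$$\mathbb E\,(qq'/r^2)^{1/4}\le1+\Lambda^6\xi^2-c_0\|q-q'\|_e^2.\tag{3}$$

*Proof.* Let $x=q/r$. Taylor's theorem gives
$$x^\beta\le1+\beta(x-1)-\beta(1-\beta)(x-1)^2/(2\Lambda^2).$$
By Cauchy–Schwarz, $\mathbb E(x-1)=\sum_y(p_*-r)(q-r)/r\le\Lambda\xi d$. Also $\mathbb E(x-1)^2\ge d^2/\Lambda^2$. This proves (1).

Take $\beta=1/2$ and use $\Lambda\xi d/2\le\Lambda^6\xi^2+d^2/(16\Lambda^4)$. This gives (2) with $4c_0$ in place of $c_0$. For (3), apply this stronger bound to $q$ and $q'$, and use $(xx')^{1/4}\le(\sqrt x+\sqrt{x'})/2$ and $\|q-q'\|_e^2\le2\|q-r\|_e^2+2\|q'-r\|_e^2$. ∎

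### A.2 Proof of Theorem 1

We first treat criteria that distinguish all hypotheses, and then MUFS with repeated labels.

Let $p_0$ be accurate and put $\xi=\varepsilon+\sqrt{\log T/T}$. We may assume $\xi<1$, so $(1-\xi^2)^T\le1/T\le\xi$. Fix $M\ge2\Lambda^5$ with $c_0\mu^2M^2/3\ge\Lambda^6+1$. Then fix $N>M$ large in terms of $M,\Lambda,\mu$.

Write $D_{ij}=\|p_i-p_j\|\le\Lambda$, and let $G_0$ be the gap computed under $p_0$. Since $|f(z,p)-f(z,q)|\le\|p-q\|$, we have $G\le G_0+2\varepsilon$. Because $\hat z_T$ maximizes the posterior mean,
$$G_0(\hat z_T)\le2\sum_kw_k\min\{1,D_{0k}\}.\tag{4}$$
It suffices to prove $\mathbb E\,G_0(\hat z_T)=O(\xi)$.

**Part I: BUFS, or MUFS with distinct labels.** By (4), we may assume $D:=\max_kD_{0k}\ge N\xi$.

*Case 1: all pairwise distances are at least $M\xi$.* Put $x_{ij}=(w_iw_j/w_0^2)^{1/4}$, $x=\max_{i<j}x_{ij}$ and $\Phi=\sum_{i<j}x_{ij}$. At the chosen experiment $e$, Lemma 1 gives
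$$\sum_{i<j}x_{ij}\|p_i-p_j\|_e^2\ge x^{-3}\sum_{i<j}x_{ij}^4\|p_i-p_j\|_e^2\ge\mu^2M^2\xi^2x\ge\mu^2M^2\xi^2\Phi/3 .$$
By (3) with $r=p_0$, we get $\mathbb E_t\Phi_{t+1}\le(1-\xi^2)\Phi_t$, so $\mathbb E\Phi_T\le3\xi$. Since $w_k\le x_{0k}$, inequality (4) finishes this case.

In the remaining cases $K=3$. Take $D=D_{02}$. One of the pairs $\{0,1\}$ and $\{1,2\}$ is at distance less than $M\xi$. Call it $\{i,j\}$, let $r=sp_i+(1-s)p_j$ be its posterior mixture, and let $k$ be the third index. Then $\|r-p_k\|\ge D/2$ and
$$V(z)=(1-w_k)\big[s(1-s)\|p_i-p_j\|_z^2+w_k\|r-p_k\|_z^2\big].$$
Set $u=8M^2\xi^2/(\mu^2D^2)$ and $\kappa=c_0\mu^2D^2/16<1$. For large $N$, we have $u\le1/2$ and $4\Lambda^6M^2\xi^2\le\kappa$. Lemma 1 gives $M^2\xi^2+w_k\|r-p_k\|_e^2\ge\mu^2w_kD^2/4$. Therefore
$$w_k\ge u\quad\Longrightarrow\quad c_0\|r-p_k\|_e^2\ge2\kappa.\tag{5}$$
Note also that $D\sqrt u=O(\xi)$ and $De^{-\kappa T}=O(T^{-1/2})=O(\xi)$.

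*Case 2: $k=2$.* The odds $o=w_2/(1-w_2)$ are multiplied by $p_2/r$ in each round, and $\|r-p_*\|\le2M\xi$. If $w_2\ge u$, then (2) and (5) bound the expected multiplier of $\sqrt o$ by $1-\kappa$. Otherwise $o\le2u$ and the expected multiplier is at most $1+\kappa$. In both situations,
$$\mathbb E_t\sqrt{o_{t+1}}\le(1-\kappa)\sqrt{o_t}+2\kappa\sqrt{2u}.$$
Thus $\mathbb E\sqrt{o_T}\le e^{-\kappa T}+2\sqrt{2u}$. By (4), $\mathbb E\,G_0(\hat z_T)\le2M\xi+2D\,\mathbb E\sqrt{o_T}=O(\xi)$.

*Case 3: $k=0$.* Let $o=(1-w_0)/w_0$, and let $\tau$ be the first time that $w_0<u$. Before $\tau$, (2) and (5) give $\mathbb E_t\sqrt{o_{t+1}}\le(1-\kappa)\sqrt{o_t}$. Since $o_0=2$ and $o_\tau>1/(2u)$, Ville's inequality gives $\Pr(\tau<\infty)\le2\sqrt u$. By (4),
$$\mathbb E\,G_0(\hat z_T)\le2D\big(2\sqrt u+\sqrt2e^{-\kappa T}\big)=O(\xi).$$

**Part II: MUFS with repeated labels.** If all labels agree, every maximizer of the posterior mean is optimal for $p_0$. Otherwise $K=3$ and there are two classes $A\ni0$ and $B$, with labels $z_A,z_B$ and posterior mixtures $q_A,q_B$. Lemma 1 gives
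$$\|q_A-q_B\|_e\ge\mu\|q_A-q_B\|.\tag{6}$$

Put $\Phi=(w_Aw_B/w_0^2)^{1/4}$. Comparing $\hat z_T$ with $z_A$ shows that $G_0(\hat z_T)\le\min\{1,w_B/w_0\}\le\Phi_T$. Let $\tau$ be the first time that $\|q_A-q_B\|<M\xi$. Before $\tau$, (3) and (6) give $\mathbb E_t\Phi_{t+1}\le(1-\xi^2)\Phi_t$. Hence
$$\mathbb E[G_0(\hat z_T);\ \tau>T]\le2\xi.\tag{7}$$
We are done unless some mixture over $A$ is within $M\xi$ of some mixture over $B$, so assume this.

*Case 4: $A=\{0\}$.* The label $z_B$ is optimal for every mixture over $B$, so $G_0(z_B)\le2M\xi$. Comparing $\hat z_T$ with $z_B$ gives $f(\hat z_T,p_0)\ge f(z_B,p_0)$. Thus $G_0(\hat z_T)\le2M\xi$ always.

*Case 5: $A=\{0,1\}$.* Let
$$\Delta=\max\{G_0(z):f(z,p_2)\ge f(z_A,p_2)\}.$$
The output $\hat z_T$ satisfies the constraint, so $G_0(\hat z_T)\le\Delta$. We may assume $\Delta\ge N\xi$.

Write $q_s=sp_0+(1-s)p_1$, and let $z$ attain $\Delta$. The law $q_s$ prefers $z_A$ to $z$ by at least $s\Delta$, while $p_2$ weakly prefers $z$. Hence $\|q_s-p_2\|\ge s\Delta/2$. By assumption, some $s^\circ$ has $\|q_{s^\circ}-p_2\|\le M\xi$, and so $s^\circ\le2M\xi/\Delta$.

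Set $u=4M\xi/(\mu\Delta)$, which is at most $1/2$ for large $N$. Let $\sigma$ be the first time that $s=w_0/w_A$ is below $u$. Before $\sigma$ we have $\|q_s-p_2\|\ge2M\xi$, so $\sigma\le\tau$. Moreover $s^\circ\le s$ before $\sigma$, and (6) gives
$$s\|p_0-p_1\|_e\ge\|q_s-q_{s^\circ}\|_e\ge\mu s\Delta/2-M\xi\ge\mu s\Delta/4.$$
Thus $u\|p_0-p_1\|_e\ge M\xi\ge2\Lambda^5\xi$. By (1), the process $(w_1/w_0)^{1-u}$ stopped at $\sigma$ is a supermartingale started at $1$. At time $\sigma$ we have $w_1/w_0>1/(2u)$, so
$$\Pr(\tau<\infty)\le\Pr(\sigma<\infty)\le(2u)^{1-u}\le3u.$$
With (7), this yields $\mathbb E\,G_0(\hat z_T)\le2\xi+3u\Delta=O(\xi)$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

We show that each choice of $z_3$ has a constant chance of becoming permanent, and that $z_3$ is chosen infinitely often. Constants depend only on $\Lambda,\rho,\alpha$ unless indicated, and $\delta$ is sufficiently small.

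In Table 1, $\|a_\pm-p_*\|\le9\delta=\varepsilon$. The instance is $\Lambda$-regular because $1/\rho<\Lambda$. The first three prices earn $1/8$ and $z_4$ earns $\rho/8$. The four labels are unique maximizers and are distinct, so the two criteria coincide.

Let $w_A,w_B$ be the total weights of the two pairs, and let $m_A,m_B$ be the smaller weight in each pair. Then $V(z_2)=0$, so $z_2$ is never chosen. Up to constant factors,
$$V(z_1)\asymp\delta^2w_A(m_A+w_B),\qquad V(z_3)\asymp\delta^2w_B(m_B+w_A),\qquad V(z_4)\asymp w_Aw_B.$$
Put $U_A=\delta^2m_A/w_B$ and $U_B=\delta^2m_B/w_A$, so that $U_AU_B\le\delta^4$. By Lemma 1, there is a constant $H\ge1$ such that
$$\begin{aligned}
z_1\text{ chosen}&\ \Longrightarrow\ U_A\ge1/H,\\
z_3\text{ chosen}&\ \Longrightarrow\ U_B\ge1/H,\\
z_4\text{ chosen}&\ \Longrightarrow\ U_A\le H\text{ and }U_B\le H.
\end{aligned}\tag{8}$$

**Step 1: a choice of $z_3$ may be permanent.** Let $q_s$ be the Bernoulli law with mean $1/6+s\delta$. Under the true mean $1/6$, Taylor expansion gives
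$$\mathbb E\,(q_s/q_{s'})^\beta=1+\tfrac{18}{5}\delta^2\big[\beta(s'^2-s^2)+\beta^2(s-s')^2\big]+O(\delta^3).$$
This is less than $1$ for $\beta=1/10$, $s=-3$ and $s'\in\{0,2\}$.

Suppose $z_3$ is chosen at time $t$, and consider cumulative likelihood ratios along its unread outcomes. Put $H_0=12^{10}$. By Ville's inequality, each of the ratios $a/b_+$ and $a/b_-$ ever exceeds $H_0$ with probability at most $1/12$. The martingale $b_+/b_-$ ever exceeds $3/2$ with probability at most $2/3$. So all three bounds hold forever with probability at least $1/6$.

Fix an integer $j$ with $\rho^{-j}>H^2H_0$. Independently, the next $j$ outcomes at $z_4$ are sales with probability $(\rho/8)^j$. Each such sale multiplies both ratios $w_{b_\pm}/w_A$ by at least $1/\rho$.

On the intersection of these events, induction over rounds gives $U_B\ge\rho^{-i}/(HH_0)$, where $i$ counts the further uses of $z_4$. Indeed, this bound forces $U_A\le\delta^4HH_0<1/H$, which excludes $z_1$. At $i=j$ it also excludes $z_4$.

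Let $E$ be the event that only $z_3$ is chosen from some time on. We have shown that
$$\Pr(E\mid\mathcal F_t)\ge c_1:=(\rho/8)^j/6\quad\text{whenever }z_3\text{ is chosen at time }t.\tag{9}$$

If this is the first choice of $z_3$, then $w_{b_+}=w_{b_-}$ at time $t$. On the same event, $w_{b_+}\le3/5$ and $w_A=O(\delta^2)$ from then on. The posterior mean revenue is $1/8+\delta-O(\delta^2)$ at $z_4$ and at most $1/8+0.9\delta$ elsewhere. Hence, with conditional probability at least $c_1$,
$$\hat z_T=z_4\quad\text{for all }T\ge t.\tag{10}$$

**Step 2: states from which $z_3$ can be reached.** Let $S_n$ be the number of sales minus non-sales among the first $n$ outcomes at $z_1$. This is a simple symmetric random walk, and we write $S$ for its current value. Put
$$\gamma=-\tfrac12\log(1-4\delta^2)\asymp\delta^2,\qquad \kappa=\tfrac12\log\tfrac{1+2\delta}{1-2\delta}\asymp\delta,\qquad X=\log\frac{w_B}{\delta^2\sqrt{w_{a_+}w_{a_-}}}.$$
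Every use of $z_1$ increases $X$ by exactly $\gamma$. With $\omega=m_B/w_B$, which changes only at $z_3$,
$$U_A=e^{-X-\kappa|S|},\qquad U_B\ge\tfrac12\delta^4\omega e^{X-\kappa|S|}.\tag{11}$$

For $J\ge1$, call a time *$J$-good* if $X\ge-J$, $\kappa|S|\le J$ and $\omega\ge1/J$. We claim that from such a time, $z_3$ is chosen within $\ell=O_J(\delta^{-2})$ rounds with probability at least $\delta^{C_J}$.

Let $L=\lceil(J+\log H)/\gamma\rceil+1$. By Kolmogorov's maximal inequality, with probability at least $3/4$ the walk moves by at most $2\sqrt L$ throughout its next $L$ steps. Then $\kappa|S|\le J':=J+2\kappa\sqrt L=O_J(1)$ during those steps. Choose $j'=O_J(\log(1/\delta))$ with
$$-J+j'\log(1/\rho)>J'+\log(2HJ/\delta^4).$$
Independently, the next $j'$ outcomes at $z_4$ are sales with probability $(\rho/8)^{j'}$.

On both events, $X$ only increases until $z_3$ is chosen. By (8) and (11), $z_1$ is excluded after $L$ uses and $z_4$ after $j'$ uses. The claim follows with $\ell=L+j'+1$.

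**Step 3: good times recur.** Define
$$Q_n=\max_{0\le i\le n}\big(\kappa|S_i|-\gamma(n-i)\big).$$
By (8) and (11), immediately after any use of $z_4$ we have $X\ge-\log(H\Lambda)-\kappa|S|$. Suppose $z_3$ is not used between times $s$ and $t$, and $z_1$ has been used $n$ times by time $t$. Considering the last use of $z_4$ in between, if any, gives
$$X_t\ge\min\{X_s,\ -\log(H\Lambda)-Q_n\}.\tag{12}$$

Let $\tau_k$ be the $k$-th return of the walk to zero. Reversal is a bijection on the paths of a given length that end at their $k$-th return. So $Q_{\tau_k}$ has the law of $\max_{i\le\tau_k}(\kappa|S_i|-\gamma i)$. Since $\cosh\kappa=e^\gamma$, both processes $e^{\pm\kappa S_i-\gamma i}$ are martingales. Ville's inequality gives
$$\Pr(Q_{\tau_k}>x)\le2e^{-x}\quad\text{for every }k.\tag{13}$$
By the reverse Fatou lemma, $\liminf_kQ_{\tau_k}<\infty$ almost surely.

Consider the event that $z_3$ is chosen finitely often. On it, $z_1$ is almost surely chosen infinitely often. Otherwise only $z_4$ would eventually be used, and the law of large numbers would give $U_A\to\infty$, contrary to (8). Also, $\omega$ is eventually constant. By (12), there are infinitely many $J$-good times for some integer $J$.

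For each fixed $J$ and $s$, Step 2 and Lévy's law show that infinitely many $J$-good times almost surely force a choice of $z_3$ after time $s$. So the event under consideration is null, and $z_3$ is almost surely chosen infinitely often.

By (9) and Lévy's law, $E$ occurs almost surely. Only $b_-$ agrees with the truth at $z_3$, so $w_{b_-}\to1$ and eventually $\hat z_T=z_4$. This proves (a).

**Step 4: the waiting time.** Put $J=\log(16H\Lambda)$, and take $\ell$ and $C_J$ from Step 2. Let
$$m=\lceil2\delta^{-C_J}\rceil,\qquad k=2\ell(m+1),\qquad n=(24k)^2.$$
Let $W_i$ be the log likelihood ratio of $b_\pm$ to $a_\pm$ over the first $i$ outcomes at $z_4$. Consider three events.

1. At least $k/2$ of the first $k$ returns have $Q\le\log16$. By (13) and Markov's inequality, this fails with probability at most $1/4$.
2. We have $\tau_k\le n$. Since $\Pr(\tau_1>i)\le i^{-1/2}$ for $i\geq1$, this fails with probability at most $k\,\mathbb E\min\{\tau_1,n\}/n\le3k/\sqrt n=1/8$.
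3. We have $W_{C_1n}<-n$, for a large integer constant $C_1$. The increments of $W$ are bounded and their mean is below a negative constant. By Chebyshev's inequality, this fails with probability at most $1/8$.

Suppose all three hold and $z_3$ is not used in the first $(C_1+1)n$ rounds. After exactly $C_1n$ uses of $z_4$ and at most $n$ uses of $z_1$, we would have
$$X+\kappa|S|\le\log(2/\delta^2)+n(\gamma+\kappa)-n<-\log H,$$
which excludes $z_4$. So $z_1$ is used at least $n$ times in these rounds. By (12), with $X_0>0$ and $\omega=1/2$, at least $k/2$ good times occur.

Select good times greedily, at least $\ell$ rounds apart. These are stopping times, and at least $m+1$ of them occur. By Step 2, the probability of reaching the $(m+1)$-th without using $z_3$ is at most $(1-\delta^{C_J})^m<1/4$.

Hence $z_3$ is used within $(C_1+1)n\le\varepsilon^{-C}$ rounds with probability at least $1/4$. Together with (10), this proves (b) with $c=c_1/4$. ∎

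For Corollary 1, only the lower bound $\Omega(\varepsilon)$ remains. Take the pool $\{a_-\}$ and the truth $a_+$. Their distance is at most $5\delta\le\varepsilon$, and the gap is $\delta/4$. ∎

### A.4 Proof of Theorem 3

We first show that $z_1$ and $z_2$ are used infinitely often, and then that testing at $z_3$ stops.

The instance in Table 2 is $8$-regular. For all parameter values, $A$ has the unique optimum $z_1$ and $B$ has the unique optimum $z_3$, each by a constant margin. The true revenues exceed $0.092$ at $z_1$, are at most $0.065$ at $z_2$, and are below $0.042$ at $z_3$. It therefore suffices to find the limit of the odds $o=w_B/w_A$.

Let $n_i$ count the uses of $z_i$. The parameter $\theta$ cancels from the odds. So $o$ is a product of three Bayes factors: one for $\lambda$, one for $\nu$, and one for the outcomes at $z_3$.

Write $v_\theta,v_\lambda,v_\nu$ for the posterior variances and $\bar\lambda,\bar\nu$ for the posterior means, all conditional on $B$. Each posterior is a shifted Beta law, restricted to an interval with the true value in its interior. The discarded mass is almost surely exponentially small. As the relevant count $n$ grows, the Beta formulas give the following almost surely:

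- The posterior mean tends to the true offset.
- The product $nv$ tends to $x(1-x)$, where $x$ is the true bid probability.
- For $\lambda$ and $\nu$, the log Bayes factor divided by $n$ tends to $\mathrm{KL}(\frac12+\eta_2\|\frac12)$ and $\mathrm{KL}(\frac14+\eta_3\|\frac14)$, respectively.

These two divergences sum to less than $0.001$, while the mean increment of $\log o$ at $z_3$ is below $-0.04$. This proves (c).

At $\eta=0$, each Bayes factor tends to zero if its count diverges, because the corresponding sequence law under $B$ is singular to the true one. At least one count diverges, which proves (a).

For (b), put $P=w_Aw_B$. The outcome laws are bi-Lipschitz functions of the bid probabilities. The variance decomposition therefore gives, with absolute constants,
$$V(z_1)\asymp v_\theta+w_Bv_\lambda+P\bar\lambda^2,\qquad V(z_2)\asymp w_Bv_\nu+P\bar\nu^2,\qquad V(z_3)\asymp P.$$
Choose $h$ small in terms of $\alpha$, so that the term $P\bar\nu^2\le h^2P$ can be absorbed. Lemma 1 then gives $c>0$ such that
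$$\begin{aligned}
z_1\text{ chosen}&\ \Longrightarrow\ v_\theta+v_\lambda+P\ge c\,w_Bv_\nu,\\
z_2\text{ chosen}&\ \Longrightarrow\ w_Bv_\nu\ge c\,(P+v_\theta),\\
z_3\text{ chosen}&\ \Longrightarrow\ P\ge c\,(v_\theta+w_Bv_\nu).
\end{aligned}\tag{14}$$
Constants introduced below may depend on $\eta$.

**Step 1: $n_1\to\infty$ almost surely.** Otherwise $v_\theta$ is eventually a positive constant. The second line of (14) then keeps $n_2$ bounded, since $v_\nu\to0$ if it diverges. So only $z_3$ is eventually used and $P\to0$, contrary to the third line.

**Step 2: $n_2\to\infty$ almost surely.** Work on the event that $n_2$ is bounded. Then $v_\nu$ is eventually a positive constant, while $v_\theta+v_\lambda\to0$. The first and third lines of (14) keep $w_A$ away from zero, so $\sup_to_t<\infty$.

Since $\eta_2\ne0$, we have $\log o_t\ge c'n_1-n_3\log8-O(1)$ for some $c'>0$. Hence $\liminf_t n_3/t>0$. Whenever $z_3$ is chosen at a large time $t$, (14) gives $o_t\ge P\ge cv_\theta\ge c/(5t)$. The sum of $1/t$ over a set of positive lower density diverges, so
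$$\sum_to_t\,\mathbf 1\{z_3\text{ is chosen at time }t\}=\infty.\tag{15}$$

On the other hand, direct calculation gives
$$\mathbb E_t\,o_{t+1}=o_t(1+4\eta_2\bar\lambda)\ \text{ at }z_1,\qquad \mathbb E_t\,o_{t+1}=o_t\big(1+\tfrac{96}{31}\eta_4\big)\ \text{ at }z_3.$$
For integers $s,J$, stop at the first time $t\ge s$ at which $o_t>J$, or $\eta_2\bar\lambda<0$, or $z_2$ is chosen. From time $s$, the stopped odds form a bounded submartingale. The sum of its conditional mean increments is therefore almost surely finite.

On our event, the process is almost surely never stopped for some $s,J$. Since $\eta_4>0$, this contradicts (15). So the event is null.

**Step 3: $z_3$ is used finitely often almost surely.** Call a time *settled* if
$$n_2\ge n_0,\qquad|\bar\lambda-\eta_2|\le h_0,\qquad|\bar\nu-\eta_3|\le h_0,\qquad\tfrac1{10}\le n_2v_\nu\le1.$$
For any fixed $n_0$ and $h_0>0$, almost surely all large times are settled. Put $U=o/n_2$. For small $h_0$ and large $n_0$, three facts hold at settled times.

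1. There are constants $u_0,u_1>0$ such that choosing $z_2$ implies $U\ge u_0$, and choosing $z_3$ implies $U\le u_1$. Indeed, (14) gives $w_A\le1/(cn_2)\le1/2$ in the first case and $w_A\ge c/(10n_2)$ in the second.
2. At every experiment, with probability at least $1/32$, the outcome multiplies $U$ by at least a fixed factor greater than one. Use a sale at $z_3$, and the action favored by the sign of $\eta_2$ or $\eta_3$ at the other prices.
3. At $z_1$ and $z_2$, we have $\mathbb E_tU_{t+1}^{-1/2}\le U_t^{-1/2}$. To see this, let $r$ and $q$ be the predictive laws of $A$ and $B$ for the action on which they differ. If $q$ equals the true law $p_*$, then $\mathbb E\sqrt{r/q}=\sum_y\sqrt{p_*r}<1$, because $\eta_2\eta_3\neq0$. The strict inequality survives a small change in $q$ and the factor $\sqrt{1+1/n_2}$.

Fix $s$. Let $E_s$ be the event that $z_3$ is used finitely often or some time $t\ge s$ is unsettled. Suppose $z_2$ is chosen at a settled time $t\ge s$.

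By facts 1 and 2, with probability bounded below, within a bounded number of rounds either an unsettled time occurs or $U>4u_1$. In the latter case, facts 1 and 3 and Ville's inequality show that, with probability at least $1/2$, $U$ stays above $u_1$ for as long as times remain settled. This excludes $z_3$.

So $\Pr(E_s\mid\mathcal F_t)$ is bounded below at every choice of $z_2$ after time $s$. Step 2 and Lévy's law give $\Pr(E_s)=1$ for every $s$. All large times are settled, so $z_3$ is used finitely often.

The factor of $o$ from $z_3$ is thus eventually constant, and the other two factors tend to infinity. Hence $w_B\to1$, which proves (b). ∎

### A.5 Proof of Proposition 1

Let $p_0$ be accurate. The $\chi^2$-divergence and the squared norm $\|\cdot\|_z^2$ agree up to a factor $\Lambda$. So the experiment $e$ chosen for the pair $\{0,k\}$ has $\|p_0-p_k\|_e\ge D_{0k}/\Lambda$. That pair is drawn with probability at least $\zeta/K^2$ in each round. By (2),
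$$\mathbb E\,w_k\le\mathbb E\sqrt{w_k/w_0}\le\exp\Big(T\Lambda^6\varepsilon^2-\frac{c_0\zeta TD_{0k}^2}{\Lambda^2K^2}\Big).$$
This is at most $1/(KT)$ whenever
$$D_{0k}^2\ge D_*^2:=\frac{\Lambda^2K^2}{c_0\zeta}\Big(\Lambda^6\varepsilon^2+\frac{\log(KT)}{T}\Big).$$
Inequality (4) holds for every $K$ and gives $\mathbb E\,G(\hat z_T)\le2\varepsilon+2D_*+2/T$. ∎

### A.6 Discussion of the Assumptions

Theorem 1 counts model–parameter pairs, so it does not cover a pool of three parametric families. Theorem 3 concerns BUFS only, and its second model has three continuous parameters.

The results apply to the selection criteria and to constant-factor approximations of them. A Monte Carlo estimator with a fixed sample size need not be $\alpha$-greedy when the scores are tiny, and its errors may act as exploration. The lower bounds also concern large budgets. They rule out a general robustness guarantee for the criteria, but they do not contradict the three- and five-round experiments of Anonymous (2027).
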